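# Eigenspaces Conserved by Information Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

An information order on the density operators on $\mathbb C^n$ is a unitary invariant partial order that allows mixing, has the pure states as maximal elements, and puts the uniform state on each subspace below all states supported there. We ask how far such an order can let eigenvectors move. Chapter 1 contains the definitions. In Chapter 2 we show that for $n\ge2$ two comparable states always have a nontrivial common invariant subspace. When the lower state has distinct eigenvalues, the subspaces that stay fixed are described by a partition of $\{1,\dots,n\}$ that depends only on the order. In Chapter 3 we classify these partitions: they have at least two blocks, and blocks containing consecutive numbers do not cross. In Chapter 4 we give, for each $n\ge3$, a closed information order on probability distributions that has no unitary invariant extension with mixing.

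## Introduction

When a classical state becomes more informative, the outcomes stay the same and only their weights change. A quantum state has more freedom, since its eigenvectors can turn as well. The known information orders make little use of this freedom. The spectral order of Coecke and Martin [2] only compares commuting states. Van de Wetering's maximum eigenvalue order [1, 3] keeps the first eigenvector fixed, and his minimal eigenvalue order [1] keeps the last one fixed.

Each of these restrictions comes from a particular formula, and none appears in the axioms. So we ask: *must an information order keep some eigenspace fixed, and if so, which ones can it be?*

The first answer is yes. Comparable states always have a nontrivial common invariant subspace (Theorem 2.3.2), so almost every pair of density operators is incomparable in every information order. No continuity, directed completeness or compatibility with tensor products is needed for this.

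For the second answer, suppose the lower state has distinct eigenvalues, and number its eigenvectors by decreasing eigenvalue. The order divides these numbers into blocks, and eigenvectors can only turn within the span of their own block. The possible partitions are exactly those with at least two blocks in which neighbouring blocks do not cross (Theorem 3.3.1). The blocks need not be intervals. On a qutrit, for instance, there is an order that fixes the middle eigenvector and lets the first and last turn into each other.

Classical information orders obey no such law. As a result, some of them have no quantum version (Theorem 4.2.1).

# 1 Information Orders

## 1.1 Definitions

We write $H(n)$ for the Hermitian $n\times n$ matrices, $DO(n)$ for the density operators and $\Delta^n$ for the diagonal ones. For orders on states we always take $n\ge2$. The normalised projection onto a nonzero subspace $V$ is $\bot_V$.

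The eigenvalues of $A\in H(n)$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. An *ordered eigenbasis* is an orthonormal basis with $Av_i=\lambda_i(A)v_i$. We call $A$ *regular* if its eigenvalues are distinct, and *scalar on* a subspace $G$ if $G$ lies in an eigenspace of $A$.

**Definition 1.1.1:** A partial order $\sqsubseteq$ on $DO(n)$ is an *information order* iff

- it is invariant under unitary conjugation;
- it allows *mixing*: $\rho\sqsubseteq\pi$ implies $\rho\sqsubseteq(1-t)\rho+t\pi\sqsubseteq\pi$ for $0\le t\le1$;
- $\bot_V\sqsubseteq\rho$ whenever $\rho$ is supported in $V$;
- the pure states are maximal.

With permutations and coordinate subspaces in place of unitaries and subspaces, this is equivalent to the definition on $\Delta^n$ in [1, Section 2.1]. Each member of a quantum information order in the sense of [1, Section 3.4] satisfies it. We compare nonzero positive operators by normalising them first.

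**Definition 1.1.2:** Let $\mathcal P$ be a partition of $\{1,\dots,n\}$. A *frame* is an orthogonal decomposition $\mathbb C^n=\bigoplus_{B\in\mathcal P}V_B$ with $\dim V_B=|B|$. A matrix *fits* the frame iff it has an ordered eigenbasis with $V_B=\operatorname{span}\{v_i ; i\in B\}$ for all $B$.

A regular matrix fits exactly one frame. The matrices fitting a given frame form a closed set.

**Definition 1.1.3:** An information order *conserves* $\mathcal P$ iff, whenever $\rho\sqsubseteq\pi$ with $\rho$ regular, $\pi$ fits the frame of $\rho$. Its *type* is the finest partition it conserves.

Lemma 2.2.4 will show that the type exists.

**Definition 1.1.4:** Two distinct blocks are *adjacent* iff one contains some $k$ and the other contains $k+1$. They *cross* iff there are $a<b<c<d$ with $a,c$ in one and $b,d$ in the other. A partition is *admissible* iff it has at least two blocks and no two adjacent blocks cross.

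## 1.2 Examples and known results

The spectral order [2] conserves the partition into singletons. The maximum eigenvalue order,
$$\rho\sqsubseteq^+\pi\iff \pi/\lambda_1(\pi)\le\rho/\lambda_1(\rho),$$
has type $\{1\},\{2,\dots,n\}$. The minimal eigenvalue order conserves $\{1,\dots,n-1\},\{n\}$. These conservation properties are in [1, Section 3.2] and are the closest earlier results to ours. The uniqueness theorem [3, Theorem 13] concerns only orders obtained from the Löwner order by a continuous rescaling of the states.

The mixing law appears in [2], and is known in decision theory as betweenness [4]. The proportion of comparable pairs has been studied for majorization and its relatives [5]. A different separation between classical and quantum states, concerning total orders in resource theories, is given in [6].

## 1.3 Chains

In the next lemma $\preceq$ is a preorder on a convex cone under which positive multiples are equivalent. Mixing then says that $A\preceq B$ implies $A\preceq A+tB\preceq B$ for $t>0$. Applying it twice gives $A+sB\preceq A+tB$ for $0\le s\le t$.

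**Lemma 1.3.1:** Suppose $\preceq$ allows mixing and $A_0\preceq\dots\preceq A_m$.

1. Every convex combination of the $A_i$ lies between $A_0$ and $A_m$.
2. If $a_i,b_i>0$ and $b_i/a_i$ is nondecreasing in $i$, then $\sum a_iA_i\preceq\sum b_iA_i$.

*Proof.* By induction, a convex combination of $A_0,\dots,A_{m-1}$ lies between $A_0$ and $A_{m-1}$. Mixing it with $A_m$ proves the first point. For the second, put $X=\sum_{i<j}a_iA_i$ and $Y=\sum_{i\ge j}a_iA_i$. The first point gives $X\preceq Y$, so $X+Y\preceq X+tY$ for $t\ge1$. Apply this for $j=1,\dots,m$ in turn. ∎

# 2 Conserved Eigenspaces

We will study an information order by magnifying it near the uniform state. This gives a preorder on $H(n)$ from which eigenvalues can be removed one at a time, so that we can use induction. The maximality of the pure states is not used in this chapter.

We write $e_i$ for the standard basis, $E_i=e_ie_i^\dagger$, and $R(n)$ for the real diagonal matrices with strictly decreasing diagonal.

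## 2.1 Shape preorders

The *flag* of a Hermitian matrix is the list of its eigenspaces by decreasing eigenvalue. Its *gaps* $\gamma_1,\gamma_2,\dots$ are the differences between successive distinct eigenvalues.

**Definition 2.1.1:** $A$ is *flatter* than $B$ iff they have the same flag and $\gamma_i(B)/\gamma_i(A)$ is nonincreasing in $i$. It is *strictly flatter* iff these ratios strictly decrease.

Strict flatness survives small changes of the eigenvalues. For finitely many matrices with the same flag, there is one strictly flatter than all of them.

**Definition 2.1.2:** A *shape preorder* is a unitary invariant preorder $\preceq$ on $H(n)$ such that

- $A$ is equivalent to $cA+dI$ for all $c>0$ and $d\in\mathbb R$;
- it allows mixing;
- $A\preceq B$ whenever $A$ is flatter than $B$.

Its *mirror*, defined by $A\preceq^*B$ iff $-B\preceq-A$, is again a shape preorder.

**Lemma 2.1.3:** For $A\in H(m)$ and $t>-\lambda_m(A)$, consider either of these situations:

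- (a) $\sqsubseteq$ is an information order on $DO(m)$, and $A[t]=A+tI$;
- (b) $\sqsubseteq$ is a shape preorder on $H(m+1)$, and $A[t]=A\oplus(-t)$.

Set $A\preceq B$ iff for every allowed $t$ there is an allowed $s$ with $A[s]\sqsubseteq B[t]$. Then $\preceq$ is a shape preorder, and
$$A[s]\sqsubseteq B[t]\text{ for a single pair }s,t\quad\Longrightarrow\quad A\preceq A+\theta B\text{ for all }\theta>0.\tag{1}$$

*Proof.* Reflexivity, transitivity and unitary invariance are immediate. In both situations $(cA+dI)[t]$ is equivalent to $A[(t+d)/c]$, which gives the first axiom.

The matrix $A[t]$ has the gaps of $A$ followed by one more gap, $t+\lambda_m(A)$. In (a) this is the gap down to zero, and we apply Lemma 1.3.1 to the chain formed by $I$ and the projections onto sums of leading eigenspaces. In (b) we apply the flatness axiom. Either way, $A[s]\sqsubseteq A[t]$ for $s\ge t$, and if $A$ is flatter than $B$ then $A[s]\sqsubseteq B[t]$ for large $s$. This gives the third axiom.

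Finally, $A[s]\sqsubseteq B[t]$ implies
$$A[s]\sqsubseteq(A+\theta B)[s+\theta t]\sqsubseteq B[t].$$
We may increase $s$ at will, so the first comparison proves (1). If $A\preceq B$ we may also choose $t$ freely, and the second comparison gives $A+\theta B\preceq B$. ∎

In situation (a) we call $\preceq$ the shape preorder *of* the information order. In situation (b) we call it the *truncation*.

## 2.2 The partition of a shape preorder

Fix a shape preorder $\preceq$ on $H(n)$. We first show that small rotations of the eigenspaces can be composed.

**Lemma 2.2.1:** Fix a flag $(W_1,\dots,W_r)$ and an open set $O\subseteq H(n)$ invariant under the unitaries that preserve each $W_i$. Let $S$ be the set of $Y\in O$ lying above some $X$ with this flag. Assume that for every such pair $X\preceq Y$, the matrix $X+tY$ has exactly $r$ distinct eigenvalues for small $t>0$.

For $i\ne j$, call $\{i,j\}$ an *edge* iff some $Y\in S$ has a nonzero component $Y_{ij}:W_j\to W_i$. If $\{i,j\}$ is an edge, then

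1. the real span of $S$ contains $uv^\dagger+vu^\dagger$ for all $u\in W_i$ and $v\in W_j$;
2. if $\{j,l\}$ is an edge and $l\ne i$, then $\{i,l\}$ is an edge;
3. $\dim W_i=1$.

*Proof.* The span is invariant under the unitaries preserving the flag. A signed average over those that are $\pm1$ on each eigenspace isolates the components $Y_{ij}$ and $Y_{ji}$. The unitaries of $W_i$ and $W_j$ act irreducibly on the real vector space of linear maps $W_j\to W_i$. This proves the first point.

Choose finitely many elements of $S$ with the same span as $S$. Choose $X'$ with the given flag below all of them, and $X$ strictly flatter than $X'$, with eigenvalues $x_i$. Let $Y,Y'$ be among the chosen elements. Since no eigenvalue splits, analytic perturbation theory [7, Chapter II] gives
$$X+tY=U_tX_tU_t^\dagger,\qquad U_0=I,$$
where $U_t$ is a smooth family of unitaries and $X_t$ has the given flag. We may assume that $K=\dot U_0$ has zero diagonal components. Differentiating shows that each $Y_{ii}$ is scalar and that $K_{ij}=Y_{ij}/(x_j-x_i)$.

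For small $t>0$ we have $X_t\preceq X'\preceq Y'$, and therefore
$$X\preceq X+tY\preceq U_tY'U_t^\dagger .$$
So $U_tY'U_t^\dagger\in S$, and $[K,Y']$ lies in the span. By linearity, all elements of the span have scalar diagonal components, and $[K,Y']$ lies in the span for all $Y,Y'$ in it.

For unit vectors $u\in W_i$ and $v\in W_j$ we may thus take $K=uv^\dagger-vu^\dagger$. With $Y'=vw^\dagger+wv^\dagger$ and $w\in W_l$, the commutator is $uw^\dagger+wu^\dagger$. This proves the second point. With $Y'=uv^\dagger+vu^\dagger$ it is $2(uu^\dagger-vv^\dagger)$. So $uu^\dagger$ is scalar on $W_i$, which proves the third. ∎

**Lemma 2.2.2:** Let $S$ be the set of matrices above some element of $R(n)$, and let $\mathcal S$ be its real span. Then $\mathcal S$ is the space of all block diagonal Hermitian matrices for some partition $\mathcal P$. Moreover, every element of $S$ fits the *standard frame* $V_B=\operatorname{span}\{e_i;i\in B\}$.

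*Proof.* The space $\mathcal S$ contains all real diagonal matrices. The first claim now follows from Lemma 2.2.1, with the standard flag and $O=H(n)$.

Let $X\in R(n)$, $X\preceq Y$ and $t>0$. Suppose an eigenspace $G$ of $Z=X+tY$ meets two of the $V_B$, and let $P$ be the projection onto one of them. If $U$ is a unitary that is the identity on $G^\perp$, then
$$X\preceq Z=UZU^\dagger\preceq UYU^\dagger.$$
So $Y$ commutes with all the operators $U^\dagger PU-P$. These span the traceless Hermitian operators on $G$, because $P$ preserves $G$ and is not scalar there. Hence $Y$ is scalar on $G$, and so is $X=Z-tY$. This contradicts the regularity of $X$.

Eigenvalues from different blocks therefore never meet along $X+tY$. So $X+tY$ fits the standard frame for all $t$, and in the limit so does $Y$. ∎

We call $\mathcal P$ the partition of $\preceq$. Within its blocks, all small rotations are possible.

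**Lemma 2.2.3:** For every $Y\in R(n)$ there is an $X\in R(n)$ lying below a whole neighbourhood of $Y$ in $\mathcal S$.

*Proof.* Take a finite subset of $S$ that spans $\mathcal S$ and is closed under conjugation by diagonal sign matrices. Its sum is diagonal. Write it as a list, and concatenate all sign conjugates of this list to get $Y_1,\dots,Y_N$. The average $D$ of the partial sums $0,Y_1,Y_1+Y_2,\dots$ is diagonal. Since the partial sums affinely span $\mathcal S$, the matrix $D$ is interior to their convex hull.

Choose $X'\in R(n)$ below all $Y_i$ and strictly flatter than $Y$. Choose $X$ strictly flatter than $X'$. Any $Z$ near $X$ can be written as $U_Z\Lambda_ZU_Z^\dagger$, with $\Lambda_Z$ flatter than $X'$ and $U_Z=I+O(\|Z-X\|)$. Thus $Z\preceq U_ZY_iU_Z^\dagger$. For small $t>0$ we obtain a chain $X=Z_0\preceq\dots\preceq Z_N$ in $\mathcal S$ by setting
$$Z_i=Z_{i-1}+tU_{Z_{i-1}}Y_iU_{Z_{i-1}}^\dagger=X+t(Y_1+\dots+Y_i)+O(t^2).$$

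Fix $t$ so small that $X+tD$ is flatter than $X'$ and interior to the convex hull of this chain. By Lemma 1.3.1,
$$X\preceq U(X+tD)U^\dagger\preceq UY'U^\dagger$$
for all block diagonal unitaries $U$ near $I$ and all diagonal $Y'$ near $Y$. These matrices $UY'U^\dagger$ cover a neighbourhood of $Y$ in $\mathcal S$. ∎

**Lemma 2.2.4:**

1. The partition of the truncation is $\mathcal P$ with the index $n$ removed.
2. The partition of the mirror is the image of $\mathcal P$ under $i\mapsto n+1-i$.
3. Every information order has a type, namely the partition of its shape preorder.

*Proof.* If $A\in R(n-1)$ is below $B$ in the truncation, then $B[t]\in\mathcal S$, so $B$ is block diagonal. Conversely, Lemma 2.2.3 gives $A[s]\preceq B[t]$ for a fixed $A\in R(n-1)$ and an open set of block diagonal $B$. Now (1) proves the first point.

Let $X\preceq Y\in R(n)$. For small $\epsilon>0$ the matrix $Y+\epsilon X$ is regular and below $Y$. By Lemma 2.2.2 and unitary invariance, $Y$ fits its frame. That frame is therefore the standard one, so $X\in\mathcal S$. Hence the partition of the mirror refines the reversal of $\mathcal P$. Mirroring again gives equality.

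For the last point, $\rho\sqsubseteq\pi$ implies $\rho+I\sqsubseteq\rho+I+\theta\pi$ for $\theta>0$. By (1),
$$\rho\preceq2\rho+\theta\pi.\tag{2}$$
If $\rho$ is regular, the right side fits the frame of $\rho$. Letting $\theta\to\infty$ shows that $\mathcal P$ is conserved. If another partition is conserved, then all of $S$ is block diagonal for it, so $\mathcal P$ refines it. ∎

## 2.3 Common invariant subspaces

**Lemma 2.3.1:** If the partition of a shape preorder has a single block, then all matrices are equivalent.

*Proof.* We use induction on $n$, the case $n=1$ being clear. All matrices are equivalent in the truncation. Comparing $0$ with $R(n-1)$ in both directions shows that $-E_n$ lies below every element of $R(n)$, and above some $Y\in R(n)$.

With $X$ from Lemma 2.2.3, we get
$$-E_n\preceq X\preceq UYU^\dagger\preceq-UE_nU^\dagger$$
for all unitaries $U$ near $I$. The unitaries with $-E_n\preceq-UE_nU^\dagger$ are closed under products, so they make up the whole connected group $U(n)$. Thus all $-vv^\dagger$ with $v\neq0$ are equivalent. By Lemma 1.3.1, so are all negative definite matrices. Adding multiples of $I$ finishes the proof. ∎

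**Theorem 2.3.2:** The type of an information order on $DO(n)$ has at least two blocks. Furthermore, any two comparable states, regular or not, have a common invariant subspace other than $0$ and $\mathbb C^n$.

*Proof.* With a single block, Lemma 2.3.1 would give $A+sI\sqsubseteq I$ for some nonscalar $A$. This contradicts antisymmetry, as $I$ is the least element.

Call a pair *irreducible* if it has no nontrivial common invariant subspace. Suppose some comparable pair of states is irreducible. By (2), the shape preorder has an irreducible pair $A\preceq B$. Choose one in which the number $r$ of distinct eigenvalues of $A$ is as large as possible. Note that $r\ge2$.

We apply Lemma 2.2.1 to the flag of $A$ and the set $O$ of all $Y$ with $(A,Y)$ irreducible. This set is open, by compactness of the Grassmannians. If $X$ has this flag and $X\preceq Y\in O$, then $X+tY\preceq Y$ is an irreducible pair. So $X+tY$ has at most $r$ distinct eigenvalues, and for small $t$ exactly $r$, as the lemma requires.

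By irreducibility every index lies on an edge. Hence every eigenspace of $A$ is one dimensional. But then $B$ fits the frame of $A$, which has at least two summands. This is a contradiction. ∎

**Corollary 2.3.3:** The pairs that are comparable in at least one information order lie in a closed subset of $DO(n)^2$ of real codimension at least $2(n-1)$. In particular they have Lebesgue measure zero.

*Proof.* Asking both states to preserve a given $k$-dimensional subspace imposes $4k(n-k)$ independent real linear conditions. These subspaces form a compact manifold of dimension $2k(n-k)$, and $k(n-k)\ge n-1$ for $0<k<n$. ∎

The maximum eigenvalue order attains this codimension. The smoothing proposed in [1, Section 4.4.1] replaces $\pi$ by a point of the open segment from $\rho$ to $\pi$. This leaves the common invariant subspaces unchanged, so on $DO(n)$ it still compares only a null set of pairs.

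## 2.4 Crossing blocks

There is a second obstruction. When an index is removed, the rotations it took part in leave a trace: the other eigenvalues of its block can now be raised freely.

**Definition 2.4.1:** An index $b$ *rises* in a shape preorder iff, whenever $A$ and $A+\theta E_b$ lie in $R(n)$ with $\theta>0$, there are pairs $A'\preceq B'$ in $R(n)$ arbitrarily close to $(A,A+\theta E_b)$.

If $b$ rises, then $n+1-b$ rises in the mirror. If $b<n$ rises, it also rises in the truncation. To see this, approximate $(A[t],(A+\theta E_b)[t])$ and apply (1) with a large coefficient.

**Lemma 2.4.2:** If $b<n$ lies in the same block as $n$, then $b$ rises in the truncation $\preceq'$.

*Proof.* Fix $B_0\in R(n-1)$ and an allowed $t$. By Lemma 2.2.3, some $X\in R(n)$ lies below a neighbourhood of $B_0[t]$ in $\mathcal S$. Let $U_\pm$ be the rotations by $\pm\phi$ in the plane of $e_b$ and $e_n$. For a small fixed $\phi>0$, both $U_\pm XU_\pm^\dagger$ lie below a smaller neighbourhood $G$.

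For $0<\epsilon\le1$ the matrix $\epsilon X-E_n$ is flatter than $X$. So the matrices
$$X_\pm=U_\pm(\epsilon X-E_n)U_\pm^\dagger$$
also lie below $G$. If $W$ and $W+2sX_+$ are in $G$, with $s>0$, then mixing gives
$$W+2s(X_++X_-)\preceq W+2sX_+\preceq W.$$

The matrix $X_++X_-$ is diagonal. Its first $n-1$ entries form a matrix $D_\epsilon$, which tends to $-2\sin^2\phi\,E_b$ as $\epsilon\to0$. Taking $W=(B-sD_\epsilon)[t]$ and applying (1) with $\theta=1$ gives
$$B+sD_\epsilon\preceq'B.$$
This holds for all diagonal $B$ near $B_0$ and all small $s$, uniformly in $\epsilon$. So near $B_0$ we can step down by any sufficiently small multiple of $E_b$, with an error as small as we like.

Cover the segment from $A+\theta E_b$ to $A$ by finitely many such neighbourhoods. Finitely many steps then give matrices in $R(n-1)$ that lie below $A+\theta E_b$ and are arbitrarily close to $A$. ∎

**Theorem 2.4.3:** Adjacent blocks in the partition of a shape preorder do not cross.

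*Proof.* Suppose $B\ni k$ and $C\ni k+1$ cross. Read the indices cyclically, starting at $k+1$ and ending at $k$. Because the blocks cross, some $c\in B$ comes before some $d\in C$. Either $c>k+1$ and $d\notin[k,c]$, or $c<d<k$. Mirroring turns the second case into the first, so assume the first.

Remove the indices above $c$ by truncation, and those below $k$ by truncating the mirror. Once $d$ has been removed, $k+1$ rises by Lemma 2.4.2. After renumbering, we have a shape preorder on $H(m)$ with $m\ge3$ in which $1$ and $m$ share a block, $2$ lies in another block, and $2$ rises.

Take $Y\in R(m)$. By Lemma 2.2.3 there are $X\in R(m)$ and a rotation $U$, by a small angle $\phi>0$ in the plane of $e_1$ and $e_m$, such that $X\preceq UYU^\dagger$. Choose $A=\operatorname{diag}(a_i)\in R(m)$ with $Y$ strictly flatter than $A$. Then choose $\theta>0$ with
$$a_1\cos^2\phi+a_m\sin^2\phi<a_2+\theta<a_1.$$
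For a pair $A'\preceq B'$ in $R(m)$ close enough to $(A,A+\theta E_2)$, we have $Y\preceq A'$. The matrix $Z=UB'U^\dagger$ then satisfies $X\preceq Z$ and $Z_{11}<Z_{22}$.

Fix $s$ so large that $W=X+sZ$ has $W_{11}<W_{22}$. For every $T>0$ we have $X-TE_m\preceq X\preceq Z$. So $W-TE_m$ lies above $X-TE_m$, and must fit the standard frame.

As $T\to\infty$, its larger eigenvalue in the plane of $e_1$ and $e_m$ tends to $W_{11}$. Its eigenvalues outside that plane are $W_{22}>\dots>W_{m-1,m-1}$. For large $T$ its top eigenspace is therefore $\mathbb Ce_2$. This is impossible, since $1$ and $2$ lie in different blocks. ∎

# 3 Classification

We now build an information order of each admissible type. On regular invertible states the definition is short. The rest of it is needed for degenerate states, and the verification is in the appendix.

## 3.1 The gap order

For a state $\rho$, put $\lambda_{n+1}(\rho)=0$ and $g_i(\rho)=\lambda_i(\rho)-\lambda_{i+1}(\rho)$.

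**Definition 3.1.1:** $\rho\sqsubseteq_0\pi$ iff $\rho$ and $\pi$ have a common ordered eigenbasis and
$$g_i(\rho)g_j(\pi)\le g_i(\pi)g_j(\rho)\qquad\text{for all }i<j.$$

This is the likelihood ratio order [8] applied to the gaps. Similar inequalities define the minimal restricted order in [1, Section 2.5].

**Lemma 3.1.2:** $\sqsubseteq_0$ is an information order. If $\rho\sqsubseteq_0\pi$ and $i<j\le n+1$, then

- (a) $\lambda_i(\pi)=\lambda_j(\pi)>0$ implies $\lambda_i(\rho)=\lambda_j(\rho)$;
- (b) $\lambda_i(\rho)=\lambda_j(\rho)<\lambda_1(\rho)$ implies $\lambda_i(\pi)=\lambda_j(\pi)$.

In particular, $\ker\rho\subseteq\ker\pi$.

*Proof.* For (a), compare the gaps $i,\dots,j-1$ with a later nonzero gap of $\pi$. For (b), compare them with an earlier nonzero gap of $\rho$.

Let $\rho\sqsubseteq_0\pi\sqsubseteq_0\sigma$ and $i<j$. If $g_i(\pi)$ and $g_j(\pi)$ are both positive, multiplying the two inequalities gives the one for $\rho$ and $\sigma$. Otherwise, comparison with a nonzero gap of $\pi$ gives $g_i(\rho)=0$ or $g_j(\sigma)=0$, and the inequality again holds.

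The two eigenbases involved differ by a unitary preserving the eigenspaces of $\pi$. Its part on the support of $\pi$ commutes with $\rho$ by (a). Its part on the kernel commutes with $\sigma$ by (b). So there is a common ordered eigenbasis, and $\sqsubseteq_0$ is transitive.

Mutually comparable states have proportional gaps, so they are equal. Mixing follows from the bilinearity of the inequalities. The remaining axioms are immediate. ∎

## 3.2 An order of each admissible type

Fix an admissible partition $\mathcal P$. A *link* is a pair $(B,C)$ of adjacent blocks with $\min B<\min C$. Since they do not cross, no element of $B$ lies between $\min C$ and $\max C$.

Given a frame, a link, a unit vector $w\in V_C$ and a block diagonal Hermitian matrix $A$, put
$$Q_w(A)=A|_{V_B}-(w^\dagger Aw)I.$$
The *cone* of the link is
$$\mathcal C=\{A\ ;\ w^\dagger Aw\le0\text{ and }Q_w(A)\ge0\text{ for all unit }w\in V_C\}.$$
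We write $n_+(Q)$ and $n_-(Q)$ for the numbers of positive and negative eigenvalues of $Q$.

**Definition 3.2.1:** An eigenspace is *shared* iff its positions in the list $\lambda_1,\dots,\lambda_n$ meet more than one block. A state is *early* iff its top eigenspace is shared. It is *ordinary* iff it is invertible and not early. A state is *adapted* to $\kappa$ iff it fits a frame that $\kappa$ fits and is scalar on each shared eigenspace of $\kappa$.

Two frames that $\kappa$ fits differ by a unitary acting only within its shared eigenspaces. Such a unitary commutes with every state adapted to $\kappa$. The conditions below therefore do not depend on the choice of frame.

**Definition 3.2.2:** Let $\kappa$ be ordinary. We define a relation $\to$ in three cases.

1. For ordinary $\kappa'$, we set $\kappa\to\kappa'$ iff they fit a common frame, have the same shared eigenspaces in the same positions, and for each link there is a $c>0$ with $\kappa'-c\kappa\in\mathcal C$.

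2. For $\rho$ early and invertible, we set $\rho\to\kappa$ iff $\rho$ is adapted to $\kappa$ and for each link:
   - (L1) $a\kappa-\rho\in\mathcal C$ for some $a\ge0$;
   - (L2) for each $w$, the nonnegative spectral subspace of $Q_w(\rho)$ contains a subspace $E$ of dimension $n_+(Q_w(\kappa))$ on which $Q_w(\kappa)$ is positive definite.

3. For $\pi$ singular and not early, we set $\kappa\to\pi$ iff $\pi$ is adapted to $\kappa$ and for each link:
   - (U1) $\pi-c\kappa\in\mathcal C$ for some $c\ge0$;
   - (U2) for each $w$, the nonpositive spectral subspace of $Q_w(\pi)$ contains a subspace $F$ of dimension $n_-(Q_w(\kappa))$ on which $Q_w(\kappa)$ is negative definite.

Finally, $\rho\sqsubseteq_{\mathcal P}\pi$ iff $\rho\sqsubseteq_0\pi$, or $\rho\to\kappa\to\pi$ for some ordinary $\kappa$.

**Theorem 3.2.3:** $\sqsubseteq_{\mathcal P}$ is an information order of type $\mathcal P$.

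The proof is in the appendix.

## 3.3 The possible types

**Theorem 3.3.1:** For $n\ge2$, a partition of $\{1,\dots,n\}$ is the type of an information order on $DO(n)$ if and only if it is admissible.

*Proof.* Necessity follows from Lemma 2.2.4 and Theorems 2.3.2 and 2.4.3. Sufficiency is Theorem 3.2.3. ∎

Two crossing blocks that are not adjacent need four indices of their own and three more to separate them. For $n\le6$ the types are therefore the noncrossing partitions with at least two blocks. The first crossing type is $\{1,5\},\{3,7\},\{2\},\{4\},\{6\}$.

**Corollary 3.3.2:** Every information order conserves a partition consisting of a nonempty proper interval and its complement. Each such partition is the type of some information order.

*Proof.* It is enough to show that an admissible partition has a block that is an interval. If some block is not an interval, choose successive elements $a<a'$ of a block with $a'-a\ge2$ as small as possible. The block of $a+1$ is adjacent to this one, so it lies between $a$ and $a'$. By minimality it is an interval. The second claim holds because an interval does not cross its complement. ∎

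**Example 3.3.3:** Let $n=3$ and let $\mathcal P$ have blocks $\{1,3\}$ and $\{2\}$. For regular invertible states, $\rho\sqsubseteq_{\mathcal P}\pi$ holds iff they have the same middle eigenvector and
$$\pi-\lambda_2(\pi)I\ \ge\ c\,\bigl(\rho-\lambda_2(\rho)I\bigr)\qquad\text{for some }c\ge\lambda_2(\pi)/\lambda_2(\rho).$$
This is a Löwner comparison centred on the middle eigenvalue. It fixes neither the most likely nor the least likely pure state.

# 4 Classical Orders Without a Quantum Extension

Section 3.1 of [1] states that every information order on $\Delta^n$ extends to $DO(n)$, by comparing states in a common eigenbasis. The proof treats simultaneous diagonalisability as transitive, which fails for degenerate states. We show that in general no other unitary invariant construction works either.

## 4.1 Ordering by unlikely events

For a nonempty proper subset $S\subset\{1,\dots,n\}$ and $i\in S$, put
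$$m_{S,i}(x)=\frac{x_i+\sum_{j\in S}x_j}{|S|+1},\qquad q_{S,i}(x)=\frac{\sum_{j\notin S}x_j}{m_{S,i}(x)}\in[0,\infty].$$
The numerator and denominator never vanish together on $\Delta^n$, so $r_{S,i}=\min\{1,q_{S,i}\}$ is continuous.

**Definition 4.1.1:** $x\sqsubseteq_u y$ iff $r_{S,i}(y)\le r_{S,i}(x)$ for all $S$ and $i$.

Informally, once an event is less likely than an average outcome outside it, that ratio can only fall.

**Lemma 4.1.2:** $\sqsubseteq_u$ is a closed information order on $\Delta^n$.

*Proof.* It is a closed, permutation invariant preorder. A quotient of affine functions is monotone along a segment on which it is defined, so it allows mixing.

We have $r_{S,i}(x)=0$ iff $x$ is supported in $S$. So supports can only shrink, and pure states are maximal. For the uniform distribution on a set $T$, we have $r_{S,i}=1$ unless $T\subseteq S$. It therefore lies below every distribution supported in $T$.

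Suppose $x$ and $y$ are mutually comparable. They have the same support $T$. If both are uniform on $T$, they are equal. Otherwise say $x$ is not, let $j$ minimise $x$ on $T$, and put $S=T\setminus\{j\}$. Then $0<q_{S,i}(x)<1$, so
$$m_{S,i}(x)/x_j=m_{S,i}(y)/y_j\qquad\text{for all }i\in S.$$
The numbers $m_{S,i}(x)$ determine $(x_i)_{i\in S}$ linearly. So $x$ and $y$ are proportional, and hence equal. ∎

## 4.2 No extension

**Theorem 4.2.1:** For $n\ge3$, no unitary invariant partial order on $DO(n)$ that allows mixing contains $\sqsubseteq_u$.

*Proof.* Such an order would have $\bot_V\sqsubseteq\rho$ for all $\rho$ supported in $V$, since the two can be diagonalised together. So Chapter 2 applies to it, and it has a type.

Fix $k<n$. Choose $w\in\Delta^n$ with
$$w_1>\dots>w_k=w_{k+1}>\dots>w_n>0$$
and with no $q_{S,i}(w)$ equal to $1$. This is possible because each linear equation $q_{S,i}=1$ involves all $n\ge3$ coordinates, so it is not a multiple of $x_k=x_{k+1}$.

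Follow the line from the uniform distribution through $w$. All the quotients start at a value of at least $1$. Those below $1$ at $w$ are therefore strictly decreasing there, and the others stay above $1$ near $w$. Take $w'$ slightly beyond $w$. By continuity, $x\sqsubseteq_u y$ for all $x$ near $w$ and all $y$ near $w'$.

Choose such $x$ and $y$ with $x_k>x_{k+1}$ and $y_k<y_{k+1}$. Both are regular, and their ordered eigenbases differ by exchanging positions $k$ and $k+1$. So $k$ and $k+1$ lie in the same block of the type. As $k$ was arbitrary, the type has a single block, contradicting Theorem 2.3.2. ∎

## Conclusion

The fixed eigenvectors of the known information orders reflect a general law. Comparable states always share a nontrivial invariant subspace, and above regular states the possible patterns are exactly the admissible partitions. The proof depends on being able to repeat small rotations. Permutations offer nothing of that kind, and for $n\ge3$ a classical order can exchange every pair of neighbouring positions.

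Some questions remain open.

- We do not claim that the orders $\sqsubseteq_{\mathcal P}$ are closed, directed complete or compatible with tensor products. Which types survive each of these requirements?
- Which information orders on $\Delta^n$ do extend to $DO(n)$? Our results give a necessary condition only.

# A Verification of the Construction

Here we prove Theorem 3.2.3. For a link $(B,C)$, let $p$ be the number of elements of $B$ below $\min C$, and let $q=|B|-p$. We use two observations throughout.

**(F1)** A block diagonal matrix $A$ fits the frame iff $n_+(Q_w(A))\le p$ and $n_-(Q_w(A))\le q$ for all links and all $w$.

To see this, assign the eigenvalues on each summand, in decreasing order, to the positions in its block. The bounds say that the eigenvalues of $B$ and $C$ are correctly ordered relative to each other. Consecutive positions always lie in one block or in a link.

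**(F2)** If $A$ fits the frame and $Q_w(A)$ is singular, then $w$ and $\ker Q_w(A)$ lie in a single shared eigenspace of $A$.

Indeed, $w^\dagger Aw$ is then an eigenvalue of $A$ on $V_B$. None of these lies strictly between the extreme eigenvalues on $V_C$. So $w^\dagger Aw$ is one of those extremes, and $w$ is an eigenvector.

It follows that for ordinary $\kappa\to\kappa'$, the numbers $n_\pm$ agree for $Q_w(\kappa)$ and $Q_w(\kappa')$. They equal $p$ and $q$ unless $w$ lies in a shared eigenspace, and then they are determined by its positions. Since also $Q_w(\kappa')\ge cQ_w(\kappa)$ with $c>0$, conditions (L1), (L2), (U1) and (U2) hold between ordinary states too, with positive constants.

**Lemma A.1:** The relation $\to$ is a partial order on the ordinary states. If $\kappa\to\kappa'$ are ordinary, then $\rho\to\kappa$ implies $\rho\to\kappa'$, and $\kappa'\to\pi$ implies $\kappa\to\pi$.

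*Proof.* The cone conditions compose by addition, and the subspaces $E$ and $F$ can be kept. This leaves only antisymmetry.

Let $\kappa\to\kappa'\to\kappa$. For a given link, both $\kappa'-c\kappa$ and $\kappa-c'\kappa'$ lie in $\mathcal C$. Hence so does $(1-cc')\kappa$. As $\kappa$ is invertible, it is not in $\mathcal C$, so $cc'\ge1$.

If $cc'=1$, then $\pm(\kappa'-c\kappa)\in\mathcal C$, so $\kappa'=c\kappa$ on $V_B\oplus V_C$.

If $cc'>1$, then $Q_w(\kappa)\le0$ for all $w$. So $V_C$ lies in the eigenspace of $\lambda_{\min B}(\kappa)$. This eigenspace is shared, and so is also an eigenspace of $\kappa'$. This case cannot occur when $1\in B$, because $\kappa$ is not early.

So $\kappa'$ is a multiple of $\kappa$ on the summand of the block of $1$. In both cases, if it is a multiple of $\kappa$ on $V_B$, it is the same multiple on $V_C$. Every block $C$ not containing $1$ is linked to the block of $\min C-1$. Induction on $\min C$ shows that the states are proportional, and hence equal. ∎

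**Lemma A.2:** Between ordinary states, $\sqsubseteq_0$ implies $\to$. For ordinary $\kappa$,
$$\rho'\sqsubseteq_0\rho\to\kappa\ \Longrightarrow\ \rho'\to\kappa,\qquad \kappa\to\pi\sqsubseteq_0\pi'\ \Longrightarrow\ \kappa\to\pi'.$$

*Proof.* Let $\sigma\sqsubseteq_0\tau$, and use the frame of a common ordered eigenbasis. The points $(\lambda_l(\sigma),\lambda_l(\tau))$ for $l=n+1,\dots,1$ trace a convex polygonal curve from the origin, with slopes in $[0,\infty]$.

For a link $(B,C)$, take the line through the points numbered $\min C$ and $\max C$. If they coincide, take a supporting line there with slope in $[0,\infty]$. Write its slope as $c/a$, with $a,c\ge0$. The points numbered by $C$ lie on or below this line. The origin and the points numbered by $B$ lie on or above it. Therefore
$$a\tau-c\sigma\in\mathcal C.\tag{3}$$
If $\tau$ is invertible, the first edge has positive slope, so $c>0$. If $\sigma$ is not early, some edge beyond the point $\min C$ has finite slope, so $a>0$. Lemma 3.1.2 matches up the shared eigenspaces of ordinary states, which completes the first claim.

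Let $\rho'\sqsubseteq_0\rho\to\kappa$. By Lemma 3.1.2, $\rho'$ is invertible and scalar on every eigenspace of $\rho$, so it is adapted to $\kappa$. If $\rho'$ is ordinary then so is $\rho$, and Lemma A.1 applies. Otherwise (L1) follows from (3).

For (L2), note that the nonnegative spectral subspace of $Q_w(\rho)$ is spanned by the first $p$ eigenvectors in $V_B$ together with $\ker Q_w(\rho)$. By (F2), this kernel lies in $\ker Q_w(\rho')$. So the same subspace $E$ works for $\rho'$.

Now let $\kappa\to\pi\sqsubseteq_0\pi'$. By Lemma 3.1.2, $\pi'$ is not early and is scalar on every shared eigenspace of $\pi$, so it is adapted to $\kappa$. If $\pi'$ is ordinary then so is $\pi$, and Lemma A.1 applies. Otherwise (U1) follows from (3). Condition (U2) follows as above, using the last $q$ eigenvectors. ∎

**Lemma A.3:** Let $\rho\to\kappa\to\pi$ with $\kappa$ ordinary, and put $z_t=(1-t)\rho+t\pi$. For $0<s<t<1$, the states $z_s$ and $z_t$ are ordinary and $\rho\to z_s\to z_t\to\pi$.

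*Proof.* Fix a frame of $\kappa$, a link and a vector $w$, and write $Q=Q_w$. Take $a,E,c,F$ from (L1), (L2), (U1) and (U2), with $a>0$ if $\rho$ is ordinary and $c>0$ if $\pi$ is. Then
$$V_B=E\oplus F\oplus\ker Q(\kappa),\qquad Q(\rho)\le aQ(\kappa),\qquad cQ(\kappa)\le Q(\pi).$$
Both $Q(\rho)$ and $Q(\pi)$ are therefore nonnegative on $E$ and nonpositive on $F$. Put $K=\ker Q(\rho)\cap\ker Q(\pi)$. It contains $\ker Q(\kappa)$, by (F2) and adaptedness.

*The segment fits the frame.* Suppose $0\ne v\in E$ and $v^\dagger Q(z_t)v=0$, where $0<t<1$. Then both forms vanish at $v$. The choice of $E$ gives $Q(\rho)v=0$. Also $c$ must be zero, so $Q(\pi)\ge0$ and $Q(\pi)v=0$. Thus $v\in K$. The same argument applies to $F$.

Let $E'$ be a complement of $E\cap K$ in $E$, and $F'$ a complement of $F\cap K$ in $F$. Then $Q(z_t)$ is positive definite on $E'$, is negative definite on $F'$, and annihilates $K$. These three spaces span $V_B$, so
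$$n_+(Q(z_t))=\dim E',\qquad n_-(Q(z_t))=\dim F',\qquad\ker Q(z_t)=K.\tag{4}$$
By (F1), $z_t$ fits the frame.

*The shared eigenspaces are constant.* Let $G$ be a shared eigenspace of $z_t$. The blocks that it meets are connected by links. For one such link, and any unit $w\in G\cap V_C$, equation (4) gives $G\cap V_B=K$. By (F2), both $\rho$ and $\pi$ are scalar on $G\cap(V_B\oplus V_C)$. They are therefore scalar on $G$.

So $G$ lies in a shared eigenspace of every state on the closed segment. It follows that all $z_t$ with $0<t<1$ have the same shared eigenspaces, and by continuity their positions are constant. If $\rho$ is ordinary, its shared eigenspaces are those of $\kappa$, on which $\pi$ is scalar. The statement then extends to $t=0$. Likewise it extends to $t=1$ if $\pi$ is ordinary.

The state $z_t$ is invertible because $\rho$ is. It is not early, since otherwise the whole open segment would be, and so would its limit $\pi$.

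*The cone conditions hold.* From (L1) and (U1) we get $\alpha\pi-\beta\rho\in\mathcal C$, where $(\alpha,\beta)=(a,c)$, or $(1,1)$ if $a=c=0$. For $0\le s<t\le1$,
$$(t-s)(\alpha\pi-\beta\rho)=\bigl(\alpha(1-s)+\beta s\bigr)z_t-\bigl(\alpha(1-t)+\beta t\bigr)z_s.$$
The first coefficient can vanish only if $s=0$ and $\rho$ is early. The second can vanish only if $t=1$ and $\pi$ is singular. This gives all the required cone conditions. By (4), $E'$ and $F'$ give (L2) and (U2). ∎

*Proof of Theorem 3.2.3.* The relation is reflexive and unitary invariant. It allows mixing by Lemmas 3.1.2 and A.3.

A state that is the source of an arrow is invertible, and one that is a target is not early. A state that is both is thus ordinary. Transitivity now follows from Lemmas A.1 and A.2. If $\rho\to\kappa\to\pi\sqsubseteq_{\mathcal P}\rho$, the same lemmas give $\kappa\to\rho$ and $\pi\to\kappa$. All three states are then ordinary, and equal by Lemma A.1. Together with Lemma 3.1.2, this proves antisymmetry.

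The order contains $\sqsubseteq_0$, so $\bot_V$ lies below every state supported in $V$. Pure states are maximal because they are singular, and so are never the source of an arrow.

Comparable states fit a common frame, so $\mathcal P$ is conserved. To see that nothing finer is, take an invertible state $\rho\in R(n)$. For a link $(B,C)$, let $\mu$ and $\nu$ be the extreme eigenvalues of $\rho$ on $V_C$. The matrix
$$\rho^2-(\mu+\nu)\rho=(\rho-\mu I)(\rho-\nu I)-\mu\nu I$$
is at most $-\mu\nu<0$ on $V_C$, and strictly greater than $-\mu\nu$ on $V_B$. It therefore lies in the interior of $\mathcal C$ among block diagonal matrices. So every block diagonal state near $\rho^2/\operatorname{Tr}\rho^2$ lies above $\rho$. These states span all block diagonal Hermitian matrices, and the type is $\mathcal P$. ∎
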